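# A Short Proof of the DeVore–Temlyakov Lower Estimate for $m$-Term Approximation

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A finite dictionary provides only finitely many subspaces from which to approximate, and so it cannot approximate a set of large volume too well. DeVore and Temlyakov [DT] gave this principle a quantitative form. This note derives their estimate from one application of Fubini's theorem.

By a *dictionary* we mean a finite set $\mathcal D$ which spans $\mathbb R^n$. Write $\Sigma_m(\mathcal D)$ for the vectors which are combinations of $m$ or fewer members of $\mathcal D$. Given a norm $\|\cdot\|_X$ on $\mathbb R^n$ and a set $F\subset\mathbb R^n$, put

$$
\sigma_m(F,\mathcal D)_X:=\sup_{x\in F}\ \inf_{g\in\Sigma_m(\mathcal D)}\|x-g\|_X .
$$

For the $\ell_p$ norm the subscript is $p$ and the unit ball is $B_p^n$. Lebesgue measure in dimension $k$ is denoted by $\mathrm{Vol}_k$, with $\mathrm{Vol}_0$ the counting measure.

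The main theorem of [DT], numbered 2.1 there, concerns measurable sets $F\subset B_2^n$ with $\mathrm{Vol}_nF\ge K^n\,\mathrm{Vol}_nB_2^n$, where $0<K\le1$. It asserts that every dictionary with $N$ elements satisfies

$$
\sigma_m(F,\mathcal D)_1\ge CK^2n^{1/2}N^{-m/(n-m)},\qquad m\le n/2, \tag{1.1}
$$

for an absolute constant $C>0$. In Section 2 we prove (1.1) with $C=1/(4e^2)$, as a case of an estimate valid for all $m<n$, and recover both of its corollaries in [DT]. Section 3 records what the same argument gives for an arbitrary norm. The upper estimates and greedy algorithms of [DT] are separate matters and are not treated here.

To show where the simplification lies, we describe two earlier approaches and then the present one.

**I.** The proof in [DT], which builds on Kashin and Temlyakov [KT], covers $F$ by neighborhoods of $m$-dimensional subspaces. The volume of each piece is bounded by the volume of a section of $B_2^n$ times that of a projection of a multiple of $B_1^n$. The essential input, quoted from [KT], is that orthogonal projections of $B_1^n$ of dimension $r\ge n/2$ have volume at most $C^rr^{-r}$. One then has to reconcile volumes in the three dimensions $m$, $n-m$ and $n$.

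Products of sections and projections also govern the estimates of Malgouyres and Nikolova [MN, Proposition 1] for general norms. For the Euclidean norm there are bounds based on rate-distortion theory [FRGR] and on spherical measure [AT; MM]. A lower bound in $\ell_2$, however, does not yield the factor $n^{1/2}$ in (1.1).

**II.** The shortest alternative known to us goes through entropy, in the manner of Temlyakov [T] and of Petrova and Wojtaszczyk [PW, Proposition 4.10]. Suppose that a subset of a unit ball is approximated to within $\epsilon<1$ by $L$ subspaces of dimension $m$. Choose a maximal $3\epsilon$-separated subset, move its points into the subspaces, and check that they stay separated and bounded. A packing estimate within each subspace shows that there are at most $L(c/\epsilon)^m$ points. A covering estimate in $\mathbb R^n$ bounds their number from below. Comparing the two counts leads to (1.1).

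**III.** Our starting point is the case of the subspace $\{0\}$. If $A\subset\rho B$, then $A+B$ contains the dilate $(1+1/\rho)A$. If only $A\subset Y+\rho B$ for a subspace $Y$, the same dilation can still be carried out across $Y$, by translating each section of $A$ parallel to $Y$. This multiplies volume by $(1+1/\rho)^{n-\dim Y}$, which supplies the exponent in (1.1) directly. No separated set is chosen, no points are counted, and no section or projection has its volume estimated.

The covering of $F$ by neighborhoods of subspaces is taken from [DT; KT]. Translating sections inside a Minkowski sum and then integrating is a classical device of convex geometry. It is close to the section–projection inequality of Rogers and Shephard [RS] and to inductive proofs of the Brunn–Minkowski inequality; see also [C, Lemma 3.1]. Our contribution is the form given to this device in Lemma 2.1 and its use for (1.1). None of the cited results is needed in the proofs.

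## 2. LOWER ESTIMATES IN THE $\ell_q$ NORMS

We begin with the observation described in **III**.

LEMMA 2.1. *Let $Y\subset\mathbb R^n$ be a subspace of dimension $m<n$, and let $A,B\subset\mathbb R^n$ be compact. If $A\subset Y+\rho B$ for some $\rho>0$, then*

$$
\mathrm{Vol}_n(A)\le\rho^{\,n-m}\,\mathrm{Vol}_n(A+B). \tag{2.1}
$$

*Proof.* Put $\lambda:=1+1/\rho$. For $u\in Y^\perp$, denote the section $S\cap(u+Y)$ of a set $S$ by $S_u$. If $A_u$ is nonempty, then $u\in Y+\rho b$ for some $b\in B$. Thus $b\in u/\rho+Y$, and so

$$
A_u+b\subset(A+B)_{\lambda u}.
$$

Hence $\mathrm{Vol}_m(A_u)\le\mathrm{Vol}_m((A+B)_{\lambda u})$ for every $u\in Y^\perp$. By Fubini's theorem and the substitution $v=\lambda u$,

$$
\mathrm{Vol}_n(A)\le\int_{Y^\perp}\mathrm{Vol}_m\big((A+B)_{\lambda u}\big)\,du=\lambda^{-(n-m)}\,\mathrm{Vol}_n(A+B).
$$

Since $1/\lambda<\rho$, this proves (2.1). ■

THEOREM 2.1. *Let $F\subset B_2^n$ be measurable, with $\mathrm{Vol}_nF\ge K^n\,\mathrm{Vol}_nB_2^n$ for some $0<K\le1$. If $\mathcal D$ is a dictionary with $N$ elements and $0\le m<n$, then*

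$$
\sigma_m(F,\mathcal D)_1\ge n^{1/2}\Big(\frac K{2e}\Big)^{n/(n-m)}\binom Nm^{-1/(n-m)}. \tag{2.2}
$$

*In particular, for $m\le n/2$, estimate (1.1) holds with $C=1/(4e^2)$.*

*Proof.* Passing to the closure does not change $\sigma_m$, so we may take $F$ compact. Let $B:=n^{1/2}B_1^n$, which contains $B_2^n$ and hence $F$. Fix $\rho>n^{-1/2}\sigma_m(F,\mathcal D)_1$.

The set $\Sigma_m(\mathcal D)$ is a union of at most $\binom Nm$ subspaces $Y$ of dimension $m$, and the compact sets $A:=F\cap(Y+\rho B)$ cover $F$. Each of them satisfies $A+B\subset2B$. Summing (2.1) over $Y$ gives

$$
\mathrm{Vol}_nF\le\binom Nm\rho^{\,n-m}\,\mathrm{Vol}_n(2B)\le\binom Nm\rho^{\,n-m}\Big(\frac{4e}{\sqrt n}\Big)^n, \tag{2.3}
$$

because $\mathrm{Vol}_nB_1^n=2^n/n!$ and $n!\ge(n/e)^n$. On the other hand, $B_2^n$ contains the cube $n^{-1/2}B_\infty^n$, so

$$
\mathrm{Vol}_nF\ge\Big(\frac{2K}{\sqrt n}\Big)^n. \tag{2.4}
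$$

Together these give $\binom Nm\rho^{\,n-m}\ge(K/(2e))^n$. Letting $\rho$ decrease to $n^{-1/2}\sigma_m(F,\mathcal D)_1$, we obtain (2.2). For the last assertion, use $\binom Nm\le N^m$ and $n/(n-m)\le2$. ■

This completes the proof of the main theorem. Its two corollaries follow as in [DT], now with an explicit constant.

COROLLARY 2.1. *Under the assumptions of Theorem* 2.1, *for $1\le q\le\infty$ and $m\le n/2$,*

$$
\sigma_m(F,\mathcal D)_q\ge\frac{K^2}{4e^2}\,n^{1/q-1/2}N^{-m/(n-m)}.
$$

*Proof.* Combine Theorem 2.1 with Hölder's inequality $\|x\|_q\ge n^{1/q-1}\|x\|_1$. ■

COROLLARY 2.2. *If $\mathcal D$ is a dictionary with $N$ elements, $1\le p,q\le\infty$ and $m\le n/2$, then*

$$
\sigma_m(B_p^n,\mathcal D)_q\ge\frac1{4e^2}\,n^{1/q-1/p}N^{-m/(n-m)}.
$$

*Proof.* The volume assumption on $F$ was used only through (2.4). The cube $F=n^{-1/2}B_\infty^n\subset B_2^n$ satisfies (2.4) with $K=1$, so the estimate of Corollary 2.1 holds for it with $K=1$. It remains to note that $n^{1/2-1/p}F\subset B_p^n$ and that $\sigma_m$ is homogeneous under dilations. ■

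## 3. LOWER ESTIMATES FOR AN ARBITRARY NORM

The $\ell_1$ norm entered Section 2 only through the size of its unit ball. The argument therefore applies to every norm.

THEOREM 3.1. *Let $X$ be $\mathbb R^n$ with any norm, let $B$ be its closed unit ball, and let $\mathcal D$ be a dictionary with $N$ elements. For every nonempty compact $F\subset\mathbb R^n$, every $0\le m<n$ and every $t>0$,*

$$
\sigma_m(F,\mathcal D)_X\ge t\left(\frac{\mathrm{Vol}_nF}{\binom Nm\,\mathrm{Vol}_n(F+tB)}\right)^{1/(n-m)}. \tag{3.1}
$$

*In particular, for $1\le m<n$,*

$$
\sigma_m(B,\mathcal D)_X\ge\frac1e\Big(1-\frac mn\Big)\binom Nm^{-1/(n-m)}. \tag{3.2}
$$

*Proof.* Fix $\rho>\sigma_m(F,\mathcal D)_X/t$. As before, $F$ is covered by at most $\binom Nm$ sets $F\cap(Y+\rho tB)$ with $\dim Y=m$. Lemma 2.1, with $tB$ in place of $B$, bounds the volume of each by $\rho^{\,n-m}\,\mathrm{Vol}_n(F+tB)$. Summing, and letting $\rho$ decrease to $\sigma_m(F,\mathcal D)_X/t$, gives (3.1).

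For (3.2), take $F=B$ and $t=(n-m)/m$. Then $\mathrm{Vol}_n(F+tB)=(1+t)^n\,\mathrm{Vol}_nF$, and

$$
t(1+t)^{-n/(n-m)}=\frac t{1+t}\,(1+t)^{-1/t}\ge\frac1e\Big(1-\frac mn\Big).
$$

Substitution in (3.1) finishes the proof. ■

*Remark* 3.1. The dictionary served only to count subspaces. Thus (2.2), (3.1) and (3.2) hold for approximation from any $L$ subspaces of dimension $m$, with $L$ in place of $\binom Nm$. They are therefore also lower estimates for the nonlinear Kolmogorov widths of [T].

## REFERENCES

[AT] Akçakaya, M., and Tarokh, V. (2008), A frame construction and a universal distortion bound for sparse representations, *IEEE Trans. Signal Process.* **56,** 2443–2450.

[C] Christ, M. (2012), Near equality in the Brunn–Minkowski inequality, arXiv:1207.5062.

[DT] DeVore, R. A., and Temlyakov, V. N. (1997), Nonlinear approximation in finite-dimensional spaces, *J. Complexity* **13,** 489–508.

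[FRGR] Fletcher, A. K., Rangan, S., Goyal, V. K., and Ramchandran, K. (2006), Denoising by sparse approximation: Error bounds based on rate-distortion theory, *EURASIP J. Adv. Signal Process.* **2006,** Article 026318.

[KT] Kashin, B. S., and Temlyakov, V. N. (1994), On best $m$-term approximations and the entropy of sets in the space $L^1$, *Math. Notes* **56,** 1137–1157.

[MM] Mulayoff, R., and Michaeli, T. (2018), On the minimal overcompleteness allowing universal sparse representation, arXiv:1804.04897.

[MN] Malgouyres, F., and Nikolova, M. (2008), Average performance of the sparsest approximation using a general dictionary, arXiv:0803.0524.

[PW] Petrova, G., and Wojtaszczyk, P. (2022), On the entropy numbers and the Kolmogorov widths, arXiv:2203.00605.

[RS] Rogers, C. A., and Shephard, G. C. (1958), Convex bodies associated with a given convex body, *J. London Math. Soc.* **33,** 270–281.

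[T] Temlyakov, V. N. (1998), Nonlinear Kolmogorov's widths, *Mat. Zametki* **63,** 891–902.
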